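\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,geometry,natbib,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cY}{\mathcal Y}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}

\title{\textbf{Stable Selection and the Limits of Historical Transport}\\[0.6em]
\large\normalfont Minimax Errors and an Entropy Criterion for Distributional Pre-Trend Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Pre-trend designs are thought to be credible when selection into the treated group is stable. We determine what stability must mean if outcomes are unrestricted. At each date the treated group is a latent reweighting of an untreated comparison population, and the error in the first post-policy counterfactual distribution is averaged over possible start dates. For outcomes in $[0,1]$ and Wasserstein loss, the minimax error is half the largest average covariance between the weights and a sequence of signs that the comparison data cannot distinguish from coin flips. This formula is exact for every law of the weights, every number of dates and every pattern of record linkage. In total variation it holds within a factor of two. For stationary weights, one rule attains the long-run value without knowing their law. With a complete comparison panel, that value is zero if and only if the weights have zero Kolmogorov--Sinai entropy. For a group that is half the population and replaces five percent of its members each period, the worst case is exactly twenty percentage points. With repeated cross-sections alone, history does not reduce the Wasserstein minimax error, even for a group that never changes.
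\end{abstract}

\newpage
\section{Introduction}\label{sec:intro}

A distributional pre-trend design uses the periods before a policy to infer the outcomes that the treated group would have had without it. In the historical-transport model of \citet{Hounyo2026}, which extends a scalar restriction of \citet{BanKedagni2022}, the untreated gap between two groups is a mixture of its past values, and the implied counterfactual must be a probability distribution. Hounyo finds that the model fails for a training program that enrolled the recently jobless, and that its diagnostics pass through 1995 for a tax credit aimed at mothers. The advice drawn from this contrast is to use history where selection is stable and to check that group composition has not changed. That advice leaves open how stable a group must be, what a given amount of instability costs, and whether some other use of history would do better. This paper answers these questions without a model for outcomes.

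Let $Y_t$ be the untreated outcome at date $t$ of a unit drawn from the comparison population, and let $\mu_t$ be the untreated outcome distribution of the treated group as it is composed at that date. We write
\begin{equation}\label{eq:model}
\mu_t(A)=\E\bigl[w_t\1\{Y_t\in A\}\bigr],\qquad w_t\ge0,\quad \E w_t=1 .
\end{equation}
The unobserved weight $w_t$ measures how common units of this kind are in the treated group. Selection on a permanent trait makes $w_t$ constant over time. Migration, changes of family status and transitory eligibility make it move. We restrict only the law of the sequence $(w_t)$, so outcomes may trend, reorder individuals and depend on the weights in any way. The analyst sees the treated group's past cross-sections and a comparison survey in which records are linked across some sets of dates.

\paragraph{What the paper does.} We compute the smallest worst-case error that any rule can achieve, where the error is averaged over the dates at which the policy might start. Rules must report a probability distribution.
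\begin{itemize}[leftmargin=1.5em,itemsep=2pt,topsep=3pt]
\item \emph{An exact formula.} For outcomes in $[0,1]$, Wasserstein loss and $T$ equally likely start dates, the minimax error is
\[
\frac1{2T}\max_{\eps}\sum_{t=1}^T\operatorname{Cov}(w_t,\eps_t),
\]
where $\eps$ ranges over random signs that are independent and fair on each set of dates linked by the survey (Theorem~\ref{thm:exact}). The dual of this linear program supplies an optimal rule. In total variation, on any standard Borel outcome space with at least two points, the error lies between this value and twice this value.
\item \emph{Stability means zero entropy.} Suppose the weights are stationary and the survey's linkage pattern does not change over time. Then a single rule attains the long-run value for every law of the weights (Theorem~\ref{thm:universal}). With a complete comparison panel, the average error can be driven to zero for all outcome processes if and only if the weights have zero entropy (Theorem~\ref{thm:entropy}). Permanence is sufficient but not necessary, and perfect predictability is not sufficient.
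\item \emph{Turnover costs its square root.} Suppose the group is a stationary subpopulation of share $p\le1/2$ that loses at most a fraction $\rho$ of its members each period, and the panel is complete. We find the worst long-run error for every $\rho$ when $p=1/2$, and its leading term, a multiple of $\sqrt\rho$, for every such $p$ (Theorem~\ref{thm:turnover}).
\item \emph{Stability helps only if records are linked.} With repeated cross-sections, a rule that ignores history is minimax in Wasserstein distance. For stationary weights, an unlimited sequence of $L$-wave panels has the same error, within a factor of two, as one panel of length $L$ (Theorem~\ref{thm:links}).
\end{itemize}

\paragraph{What the results do not show.} The upper bounds are averages over start dates. They describe the actual date when its choice is unrelated to the untreated outcomes, and they give no protection against a policy timed to a group-specific shock. The lower bounds are worst cases over outcome processes, so a correct outcome model, including historical transport, can beat them. They measure how much such a model must contribute beyond stability of selection.

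\paragraph{Related literature.} Changes-in-changes \citep{AtheyImbens2006}, distributional parallel trends \citep{RothSantAnna2023} and bounded deviations from pre-trends \citep{RambachanRoth2023} restrict the evolution of outcomes. \citet{Ghanem2022} characterize the outcome processes for which parallel trends holds under every selection mechanism in a class. We fix the dynamics of selection, allow every outcome process, and optimize over methods. \citet{ArkhangelskyHirshberg2023} justify balancing on long histories when the unobservable is permanent and can be recovered from past outcomes. Averaging over start dates and treating the result as an online prediction problem is the idea of \citet{Chen2023}, who bounds the regret of synthetic control relative to the best fixed weights on finitely many donors. Our concern is the case in which the weights themselves move. To our knowledge, neither the exact error nor a necessary and sufficient condition for it to vanish was known for this problem.

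Several tools are borrowed. For binary weights and a complete panel, Lemma~\ref{lem:dual} combines Kantorovich duality with the characterization of achievable prediction scores in \citet{Cover1965}. Its extension to other surveys uses the duality between limited independence and polynomial bounds, as in \citet{Bazzi2009}. The entropy criterion has its ergodic-theoretic counterpart in the disjointness of zero-entropy and Bernoulli processes \citep{Furstenberg1967}; we give a direct proof, one half of which is a transport--entropy inequality in the manner of \citet{Marton1986}. That information about a permanent hidden trait is eventually exhausted underlies \citet{BlackwellDubins1962}, \citet{MertensZamir1977} and \citet{Neyman2013}. The rule in Section~\ref{sec:turnover} adapts the projected updates of \citet{HerbsterWarmuth2001}.

Section~\ref{sec:model} sets out the model and the formula. Section~\ref{sec:entropy} treats long histories, Section~\ref{sec:turnover} turnover, Section~\ref{sec:links} linkage, and Section~\ref{sec:sampling} sampling error. Two longer arguments are deferred to the Appendix.

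\section{Model}\label{sec:model}

\subsection{Setup}

Dates are $t=1,2,\ldots$, and outcomes lie in a standard Borel space $\cY$ with at least two points. Write $Y_{<t}=(Y_1,\ldots,Y_{t-1})$, and similarly $Y_{\le t}$.

\begin{assumption}[Latent selection]\label{ass:latent}
The comparison population is unaffected by the policy, and the treated group does not anticipate it. There are weights $w_t$, defined jointly with the outcomes, for which \eqref{eq:model} holds at every date.
\end{assumption}

We maintain this assumption throughout. A \emph{population} is a joint law of $(w_t,Y_t)_t$, and its \emph{selection law} $\Gamma$ is the law of $w=(w_t)_t$. Alone, \eqref{eq:model} says only that $\mu_t$ is absolutely continuous with respect to the law of $Y_t$. Statements about stability are statements about $\Gamma$.

A \emph{design} $\cS$ is a family of nonempty finite sets of dates that contains all singletons and is closed under taking nonempty subsets. For each $S\in\cS$, the comparison survey reveals the joint law of $(Y_s)_{s\in S}$. Repeated cross-sections correspond to singletons. A rotating panel with $L$ waves corresponds to subsets of $L$ consecutive dates, and a complete panel to all finite sets. Let $\cS_t$ collect the members of $\cS$ contained in $\{1,\ldots,t\}$.

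If the policy starts at $t$, the analyst knows $\mu_1,\ldots,\mu_{t-1}$ and the comparison laws indexed by $\cS_t$. A \emph{rule} maps this information, for each $t$, to a probability law $\widehat\mu_t$. Given positive probabilities $\pi_1,\ldots,\pi_T$ for the start date and a distance $d$, the minimax error is
\[
R_d(\Gamma,\cS,\pi)=\inf_{\text{rules}}\ \sup_{\text{populations with }w\sim\Gamma}\ \sum_{t=1}^T\pi_t\,d(\widehat\mu_t,\mu_t).
\]
We use total variation, $d_{\TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. When $\cY=[0,1]$ we also use the Wasserstein distance $W_1$, the integral of the absolute difference between distribution functions.

\subsection{Economic content: a changing group}

Let $U$ be a latent type, which may include a whole path of shocks, and let $Y_t=f_t(U)$ for arbitrary functions $f_t$ shared by the two groups. If the treated group's distribution of types at date $t$ has density $w_t(U)$ relative to the comparison population, then \eqref{eq:model} holds. Factor models with a fixed treated group and overlapping types are examples with $w_t\equiv w_1$. Time variation in $w_t$ is a change of composition, one of the failures that \citet{Hounyo2026} asks the analyst to audit.

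The leading example is \emph{membership}: $w_t=G_t/p$, where $G_t\in\{0,1\}$ has mean $p$. The treated group at date $t$ then resembles the comparison units with $G_t=1$, but the survey does not record who they are. We call $\Pp(G_{t+1}=0\mid G_t=1)$ the turnover rate.

\subsection{The minimax error}

Random signs $\eps_1,\ldots,\eps_T\in\{-1,1\}$, defined jointly with $w\sim\Gamma$, are \emph{$\cS$-fair} if $(\eps_s)_{s\in S}$ is uniform on $\{-1,1\}^S$ for every $S\in\cS_T$. Put $\chi_S(x)=\prod_{s\in S}x_s$, with $\chi_\varnothing=1$. Because $\cS$ is closed under subsets, fairness is equivalent to $\E\chi_S(\eps)=0$ for all $S\in\cS_T$. Define
\begin{equation}\label{eq:V}
V=V(\Gamma,\cS,\pi)=\frac12\max_{\eps\ \cS\text{-fair}}\ \sum_{t=1}^T\pi_t\,\E[w_t\eps_t].
\end{equation}
For a complete panel this is an optimal transport problem between $\Gamma$ and the law of $T$ coin flips. Outcomes do not appear in it.

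\begin{theorem}[Exact minimax error]\label{thm:exact}
Fix any selection law $\Gamma$, design $\cS$ and positive start-date probabilities $\pi$. (i) If $\cY=[0,1]$, then $R_{W_1}=V$. (ii) On any standard Borel space with at least two points, $V\le R_{\TV}\le2V$.
\end{theorem}

The proof also shows that $V$ is the minimax absolute error for the mean of a $[0,1]$-valued outcome, and hence for the average effect on the treated. The factor two in (ii) cannot be reduced (Proposition~\ref{prop:hull}). The optimal rules come from the dual of \eqref{eq:V}. For $c\in\mathbb R^{\cS_T}$ let
\begin{align*}
a_c(w)&=\max_{x\in\{-1,1\}^T}\Bigl\{\sum_t\pi_tw_tx_t-\sum_{S\in\cS_T}c_S\chi_S(x)\Bigr\},\\
b_t(x)&=\frac1{\pi_t}\sum_{S\in\cS_T:\ \max S=t}c_S\,\chi_{S\setminus\{t\}}(x).
\end{align*}
The polynomial $b_t$ depends only on $x_1,\ldots,x_{t-1}$. It will serve as a forecast of $w_t$.

\begin{lemma}[Duality]\label{lem:dual}
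The maximum in \eqref{eq:V} is attained, and $2V=\min_c\E a_c(w)$. For every $c$ and $w$,
\begin{equation}\label{eq:path}
\sum_{t=1}^T\pi_tx_t\{w_t-b_t(x)\}\le a_c(w)\qquad\text{for all }x\in[-1,1]^T .
\end{equation}
\end{lemma}

\begin{proof}
The joint laws of $(w,\eps)$ with $w\sim\Gamma$ and unrestricted signs form a convex, weakly compact set. The payoff $\E[\sum_t\pi_tw_t\eps_t-\sum_Sc_S\chi_S(\eps)]$ is affine in this law and in $c$. It is weakly continuous because $w$ has a fixed integrable marginal. Its maximum over laws is $\E a_c(w)$. Its infimum over $c$ is $\sum_t\pi_t\E[w_t\eps_t]$ if the signs are fair, and $-\infty$ otherwise. The fair laws form a nonempty closed subset, so the maximum in \eqref{eq:V} is attained, and the minimax theorem gives $2V=\inf_c\E a_c$.

Averaging $-\sum_{S'}c_{S'}\chi_{S'}$ against the densities $1\pm\chi_S$ on the uniform cube shows that its maximum is at least $|c_S|$. Hence $\E a_c\ge\max_S|c_S|-1$. Since $\E a_c$ is Lipschitz in $c$, the infimum is attained.

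The left side of \eqref{eq:path} equals $\sum_t\pi_tw_tx_t-\sum_Sc_S\chi_S(x)$. It is affine in each $x_t$ separately, so its maximum over $[-1,1]^T$ occurs at a vertex.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Lower bounds.} Take optimal signs in \eqref{eq:V} and put $\gamma_t=\E[w_t\eps_t]$. For a nonrandom $\sigma\in\{-1,1\}^T$, let $Y_t=(1+\sigma_t\eps_t)/2$. By fairness, every observed comparison law is uniform, whatever $\sigma$ is. The law $\mu_t$ is Bernoulli with mean $(1+\sigma_t\gamma_t)/2$. The report $\widehat\mu_t$ therefore depends only on $\sigma_1,\ldots,\sigma_{t-1}$.

The two possible means at date $t$ differ by $|\gamma_t|$. Choose the $\sigma_t$ in order so that the mean of $\widehat\mu_t$ misses by at least $|\gamma_t|/2$. Since $W_1$ dominates the difference of means, the average error is at least $V$. For total variation, identify $\{0,1\}$ with two points of $\cY$ and use $\widehat\mu_t(\{1\})$ in place of the mean.

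\emph{Upper bound in (i).} Fix any $c$ and a cutoff $y\in[0,1)$. Put $Z_t=2\cdot\1\{Y_t\le y\}-1$ and $m_t=\E[w_tZ_t]=2\mu_t([0,y])-1$. Define recursively
\begin{equation}\label{eq:rule}
g_t=\E[b_t(x)Z_t],\qquad \sigma_t=\sgn(m_t-g_t),\qquad x_t=\sigma_tZ_t .
\end{equation}
Each term of $g_t$ is a moment of $(Y_s)_{s\in S}$ for some $S\in\cS_t$, multiplied by a constant and by signs from earlier dates. So $g_t$ is known when the policy starts at $t$. Taking expectations in \eqref{eq:path} gives
\[
\sum_t\pi_t|m_t-g_t|=\E\sum_t\pi_tx_t\{w_t-b_t(x)\}\le\E a_c .
\]
The function $\widetilde F_t(y)=\{1+g_t(y)\}/2$ is Borel. Integrating over $y$ shows that its $L^1$ distance from the distribution function of $\mu_t$ averages at most $\frac12\E a_c$. Truncate $\widetilde F_t$ to $[0,1]$, take its right-continuous increasing rearrangement on $[0,1)$, and assign the value one at $y=1$. The result is a distribution function. Neither truncation nor rearrangement increases the $L^1$ distance to a nondecreasing $[0,1]$-valued function \citep{CFG2009}. This rule has error at most $\frac12\E a_c$.

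\emph{Upper bound in (ii).} Define recursively the signed measure $\widetilde\mu_t(A)=\E[b_t(x)\1\{Y_t\in A\}]$. Let $x_t$ be $1$ or $-1$ according as $Y_t$ lies in the positive or negative set of a Hahn decomposition of $\mu_t-\widetilde\mu_t$. As before, $\widetilde\mu_t$ is known at $t$. With $\|\cdot\|$ the variation norm, \eqref{eq:path} gives $\sum_t\pi_t\|\mu_t-\widetilde\mu_t\|\le\E a_c$.

Let $\widehat\mu_t$ be the positive part $\widetilde\mu_t^+$ rescaled to mass one, or any law if that part vanishes. Then
\[
\|\widehat\mu_t-\widetilde\mu_t^+\|=|1-\widetilde\mu_t^+(\cY)|\le\|\mu_t-\widetilde\mu_t^+\|\le\|\mu_t-\widetilde\mu_t\|.
\]
Thus $d_{\TV}(\widehat\mu_t,\mu_t)=\frac12\|\widehat\mu_t-\mu_t\|\le\|\mu_t-\widetilde\mu_t\|$, and this rule has error at most $\E a_c$. The minimizing $c$ of Lemma~\ref{lem:dual} completes both parts.
\end{proof}

The rule \eqref{eq:rule} runs a placebo exercise at each earlier date, records the direction of its mistake, and weights comparison units according to whether their outcomes pointed in that direction. The lower bound shows that nothing more can be extracted in the worst case. It remains valid if the analyst is told the joint law of $(w,Y_{<t})$, because that law also depends only on $\sigma_1,\ldots,\sigma_{t-1}$ in the construction when the panel is complete. With a complete comparison panel, linking the treated group's records therefore does not lower the Wasserstein minimax error.

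\section{When History Suffices}\label{sec:entropy}

\subsection{One rule for every selection law}

Theorem~\ref{thm:exact} lets the rule depend on $\Gamma$, which is rarely known. Long histories remove this dependence. Suppose that $w$ is stationary, and call $\cS$ shift-invariant if $S\in\cS$ exactly when $S+1\in\cS$. Outcomes need not be stationary, and $w$ need not be ergodic.

Write $V_T$ for \eqref{eq:V} with $\pi_t=1/T$. Fair signs remain fair on a subinterval of dates, so $TV_T$ is subadditive and
\[
V_\infty:=\lim_TV_T=\inf_TV_T .
\]

\begin{theorem}[Long-run error]\label{thm:universal}
Fix a shift-invariant design. (i) For $\cY=[0,1]$ there is a single rule such that, in every population with stationary weights,
\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^TW_1(\widehat\mu_t,\mu_t)\le V_\infty(\Gamma,\cS).
\]
On any standard Borel space the same holds for $d_{\TV}$ with $2V_\infty$. (ii) For every stationary $\Gamma$ and every rule, there is a population with selection law $\Gamma$ and binary outcomes in which the error, in either distance, is at least $V_\infty(\Gamma,\cS)$ at every date.
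\end{theorem}

Part (i) aggregates countably many rules of the form \eqref{eq:rule}. Part (ii) passes to a limit of optimal signs (Appendix~\ref{S-sec:universal}).

For membership and a complete panel, the limit is a classical quantity. With $B_t=(1+\eps_t)/2$ we have $\Pp(G_t\ne B_t)=\frac12-\E[G_t\eps_t]$, so
\[
V_\infty=\frac{\frac12-\bar d}{2p},
\]
where $\bar d$ is the distance of \citet{Ornstein1973} between $(G_t)$ and fair coin flips. It is the smallest long-run frequency of disagreement over all couplings of the two processes.

\subsection{The entropy criterion}

A \emph{quantizer} is a step function $\varphi$ on $\mathbb R$ with finitely many jumps, none of them at an atom of $w_1$. With $H$ denoting Shannon entropy in natural logarithms, the Kolmogorov--Sinai entropy of a stationary selection law is
\[
h(\Gamma)=\sup_\varphi\lim_{n\to\infty}\frac1nH\bigl(\varphi(w_1),\ldots,\varphi(w_n)\bigr).
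\]
For finitely valued weights it is the usual entropy rate.

\begin{theorem}[Stability is zero entropy]\label{thm:entropy}
For a stationary selection law $\Gamma$ and a complete comparison panel, the following are equivalent.
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=3pt]
\item $h(\Gamma)=0$.
\item $V_\infty=0$.
\item On every standard Borel outcome space, the total-variation rule of Theorem~\ref{thm:universal} satisfies $T^{-1}\sum_{t\le T}d_{\TV}(\widehat\mu_t,\mu_t)\to0$ in every population with selection law $\Gamma$.
\item Some rule has this property in every population with selection law $\Gamma$ and binary outcomes.
\end{enumerate}
If the weights take finitely many values, then also $V_\infty\le\{h(\Gamma)\Var(w_1)/2\}^{1/2}$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:universal} gives (b)$\Rightarrow$(c)$\Rightarrow$(d)$\Rightarrow$(b).

(a)$\Rightarrow$(b). Fix a quantizer, put $u_t=\varphi(w_t)$ and $u=(u_1,\ldots,u_n)$, and let $\eps$ be uniform on $\{-1,1\}^n$ and arbitrarily coupled with $w$. The expected relative entropy of the law of $\eps$ given $u$, with respect to the uniform law, is the mutual information of $u$ and $\eps$. It is at most $H(u)$. Apply the variational inequality for relative entropy conditionally on $u$, and use $\log\cosh z\le z^2/2$. For every $\lambda>0$,
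\[
\lambda\,\E\sum_t(u_t-1)\eps_t\le H(u)+\tfrac12\lambda^2n\,\E(u_1-1)^2 .
\]
Optimizing over $\lambda$ and using $\E\eps_t=0$ gives
\[
V_n\le\tfrac12\E|w_1-u_1|+\Bigl\{\frac{H(u)}{2n}\,\E(u_1-1)^2\Bigr\}^{1/2}.
\]
Under (a) the second term vanishes as $n\to\infty$, and the choice of $\varphi$ makes the first arbitrarily small. For finitely valued weights take $u_t=w_t$ to obtain the last claim.

(b)$\Rightarrow$(a). We use the optimal rule to compress the weights. Fix a quantizer $\varphi$ with $m$ values, and fix $\delta>0$. Let $\eta(\delta)$ be the probability that $w_1$ lies within $\delta$ of a jump of $\varphi$, so that $\eta(\delta)\to0$ as $\delta\to0$. Take the optimal $c$ for $n$ equally likely dates, and define recursively
\[
x_t=\sgn\{w_t-b_t(x)\}\,\1\{|w_t-b_t(x)|>\delta\}\in\{-1,0,1\}.
\]
By \eqref{eq:path}, $n^{-1}\sum_t\Pp(x_t\ne0)\le2V_n/\delta$.

Let $D_t$ be a blank symbol if $x_t=0$ and $w_t$ is farther than $\delta$ from every jump. Otherwise let $D_t=(x_t,\varphi(w_t))$. The string $D_1,\ldots,D_n$ determines $x$, and hence every $b_t(x)$. It then determines every $\varphi(w_t)$, since $\varphi(w_t)=\varphi(b_t(x))$ when $D_t$ is blank.

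There are at most $3m$ nonblank symbols, and the average probability of a nonblank is $r_n\le2V_n/\delta+\eta(\delta)$. Subadditivity and concavity of entropy give
\[
\frac1nH\bigl(\varphi(w_1),\ldots,\varphi(w_n)\bigr)\le-r_n\log r_n-(1-r_n)\log(1-r_n)+r_n\log(3m).
\]
Let $n\to\infty$ and then $\delta\to0$.
\end{proof}

Permanent traits have zero entropy. So does seasonal membership, even if the entire group is replaced every period. A finite-state Markov chain with any random transition has positive entropy, however persistent it is. The criterion also differs from predictability. If $U$ is uniform and $w_t=2(2^tU\bmod1)$, each weight is a known function of the previous one. Yet the indicators $\1\{w_t\ge1\}$ are independent coin flips, so the entropy is positive and history leaves a positive worst-case error.

Zero entropy also covers any fixed number $K$ of post-policy dates. Apply the rule in (c) separately along each residue class of dates modulo $K$. Each subsampled weight process is stationary with zero entropy, and the forecast for date $t$ uses treated data only through $t-K$.

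\subsection{Selection on recent outcomes}

In an evaluation of a training program, the analyst sees the earlier outcomes of the people enrolled at $t$, and enrollment may depend on those outcomes. The same value $V$ governs this setting. Suppose the group enrolled at $t$ has weight $w_t\kappa_t$ in place of $w_t$ in \eqref{eq:model}. Here $\kappa_t\in[0,\bar\kappa]$ is an unknown function of $Y_{<t}$, and $\E[w_t\kappa_t]=1$. The analyst observes a complete comparison panel and the law of $Y_{<t}$ in the enrolled group.

\begin{proposition}[Matching on histories]\label{prop:matching}
In this setting the matching rule $\widehat\mu_t(A)=\E[w_t\kappa_t\Pp(Y_t\in A\mid Y_{<t})]$ satisfies $\sum_t\pi_td_{\TV}(\widehat\mu_t,\mu_t)\le2\bar\kappa V$, where $V$ is the complete-panel value for the law of $w$ alone. No rule using these data has worst-case error below $V$, even if $\kappa_t\equiv1$.
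\end{proposition}

\begin{proof}
Put $z_t=\E[w_t\mid Y_{\le t}]$. Let $\bar z_t$ and $M_t$ be its conditional mean and a conditional median given $Y_{<t}$. Then $(\mu_t-\widehat\mu_t)(A)=\E[\kappa_t(z_t-\bar z_t)\1\{Y_t\in A\}]$, so
\[
d_{\TV}(\widehat\mu_t,\mu_t)\le\tfrac12\bar\kappa\,\E|z_t-\bar z_t|\le\bar\kappa\,\E|z_t-M_t|.
\]
Let $\eps_t$ be the sign of $z_t-M_t$, with ties broken by a fresh uniform variable so that $\eps_t$ is fair given $Y_{<t}$ and the earlier uniforms. These signs are independent, and $\E[w_t\eps_t]=\E[z_t\eps_t]=\E|z_t-M_t|$. The upper bound follows from \eqref{eq:V}. The lower bound is the remark after the proof of Theorem~\ref{thm:exact}.
\end{proof}

For stationary $w$, matching on the whole history thus removes the average bias for every outcome process and every uniformly bounded eligibility factor exactly when $h(\Gamma)=0$. An observed pre-program dip costs only the factor $\bar\kappa$.

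\section{Turnover}\label{sec:turnover}

An analyst is more likely to have a view about turnover than about entropy. Consider membership with a complete panel, and let $\overline V(p,\rho)$ be the supremum of $V_\infty$ over stationary membership processes with share $p$ and turnover at most $\rho$. By Theorem~\ref{thm:universal}, it is the long-run minimax Wasserstein error over this class. Put
\[
C(p)=\inf_{\alpha>0}\,(p+\alpha)\log(1+1/\alpha),
\]
which is at least $p\log2$.

\begin{theorem}[The cost of turnover]\label{thm:turnover}
Let $0<p\le1/2$ and $0<\rho\le1$, and let the comparison panel be complete.
(i) $\overline V(\tfrac12,\rho)=\frac12\min_{n\ge1}\{1/n+(n-1)\rho\}$, where $n$ ranges over the integers.
(ii) $\overline V(p,\rho)\le\{C(p)\rho/(2p)\}^{1/2}$, and the ratio of the two sides tends to one as $\rho\to0$ with $p$ fixed.
\end{theorem}

At $p=1/2$, turnover of five percent gives $0.20$ and turnover of one percent gives $0.095$. The error is much larger than the share of members replaced in one period. The analyst must infer who resembles the group from many periods of noisy outcomes, and the group changes while this evidence accumulates.

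The upper bound in (ii) comes from an explicit rule that uses the same nonnegative weights for all outcome events. Fix $\alpha>0$ and set $q_1=p$. Given $q_t$, a function of $Y_{<t}$, report
\[
\widehat\mu_t(A)=\E[q_t\1\{Y_t\in A\}]/p .
\]
Once $\mu_t$ is observed, let $q_{t+1}$ minimize $\E[(q+\alpha)\log\{(q+\alpha)/(q_t+\alpha)\}]$ over the $[0,1]$-valued functions $q$ of $Y_{\le t}$ that satisfy $\E[q\1\{Y_t\in A\}]=p\mu_t(A)$ for all $A$.

\begin{proposition}[Sequential reweighting]\label{prop:raking}
Suppose the panel is complete and membership has share $p$ and turnover at most $\rho$ at every date; it need not be stationary. Put $k=\log(1+1/\alpha)$. On any standard Borel outcome space,
\[
\frac1T\sum_{t=1}^Td_{\TV}(\widehat\mu_t,\mu_t)^2\le\frac{(p+\alpha)k}{2p}\Bigl(\rho+\frac{p+\alpha}{pT}\Bigr).
\]
\end{proposition}

\begin{proof}
The constraint set is closed, convex and bounded in $L^2$, and it contains $\E[G_t\mid Y_{\le t}]$. The objective is continuous and strictly convex, so there is a unique minimizer. It has mean $p$.

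Put $\ell_t=\log(1+q_t/\alpha)\in[0,k]$. The first-order condition in the direction of $\E[G_t\mid Y_{\le t}]$ is $\E[(G_t-q_{t+1})(\ell_{t+1}-\ell_t)]\ge0$. Combine it with Pinsker's inequality for measures of mass $p+\alpha$:
\begin{align*}
\E[(G_t+\alpha)(\ell_{t+1}-\ell_t)]&\ge\E[(q_{t+1}+\alpha)(\ell_{t+1}-\ell_t)]\\
&\ge\frac{(\E|q_{t+1}-q_t|)^2}{2(p+\alpha)}\ge\frac{2p^2}{p+\alpha}\,d_{\TV}(\widehat\mu_t,\mu_t)^2 .
\end{align*}
Summation by parts shows that the left sides add up to
\[
\E[(G_T+\alpha)\ell_{T+1}]-\E[(G_1+\alpha)\ell_1]+\sum_{t<T}\E[(G_t-G_{t+1})\ell_{t+1}],
\]
which is at most $k(p+\alpha)+kp\rho T$.
\end{proof}

Letting $T\to\infty$, applying Theorem~\ref{thm:universal}(ii) and optimizing over $\alpha$ proves the inequality in Theorem~\ref{thm:turnover}(ii). The rest of the theorem is proved in Appendix~\ref{S-sec:turnover}. Because Proposition~\ref{prop:raking} is stated in total variation, the factor two of Theorem~\ref{thm:exact} disappears for this class as $\rho\to0$. To first order, an entire distribution is then no harder to recover than one probability.

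\section{When Linkage Matters}\label{sec:links}

The identified set under historical transport is the same for panels and for repeated cross-sections. Without an outcome model, the two kinds of data differ sharply.

\begin{theorem}[Survey designs]\label{thm:links}
Let the weights be stationary, and write $V_L^{\rm panel}$ for the value of a complete panel on $L$ equally likely dates.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=3pt]
\item With repeated cross-sections, $V_T=\frac12\E|w_1-M|$ for every $T$, where $M$ is a median of $w_1$.
\item With a rotating panel of $L$ waves, $\frac12V_L^{\rm panel}\le V_\infty\le V_L^{\rm panel}$. This value is positive unless $w_1=1$ almost surely.
\item If every pair of dates is linked and $w_t\equiv w_1$ has finite variance, then $V_T\le\frac12\{\Var(w_1)/T\}^{1/2}$.
\item If no linked set has more than $m$ dates, there is a stationary membership process with share $1/2$ and zero entropy for which $V_T=1/2$ for every $T$.
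\end{enumerate}
\end{theorem}

\begin{proof}
(i) The only constraints are $\E\eps_t=0$. Thus $\E[w_t\eps_t]=\E[(w_t-M)\eps_t]\le\E|w_t-M|$. Equality holds for the sign of $w_t-M$, with ties broken to make it fair.

(ii) On $L$ consecutive dates the design is a complete panel, so $V_\infty\le V_L=V_L^{\rm panel}$. For the lower bound, divide time into blocks of length $L$. On each odd block, draw signs from the optimal conditional law given that block's weights. On even blocks, use independent coin flips. No window of $L$ dates meets two odd blocks, so these signs are $\cS$-fair, and they achieve $\frac12V_L^{\rm panel}$ in the limit. Using the sign from (i) at one date and independent flips at the others shows that $V_L^{\rm panel}\ge\E|w_1-M|/(2L)$.

(iii) The signs are orthonormal and have mean zero, so $\E[w_1\sum_t\eps_t]\le\{T\Var(w_1)\}^{1/2}$.

(iv) Let $\theta$ be uniform on $[0,1)^m$ and put $G_t=\1\{\sum_{j<m}\theta_jt^j\bmod1<1/2\}$. A nonsingular integer matrix preserves the uniform law on the torus. The substitution $t\mapsto t+1$ acts on $\theta$ by such a matrix, so $G$ is stationary. Vandermonde matrices are also of this kind, so any $m$ of the $G_t$ are independent and fair.

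The word $(G_1,\ldots,G_n)$ is determined by the position of $\theta$ relative to $O(n^m)$ hyperplanes in $\mathbb R^m$. It takes polynomially many values, so the entropy is zero. Finally, $\eps_t=2G_t-1$ is $\cS$-fair and gives $\E[w_t\eps_t]=1$, the largest possible value.
\end{proof}

Parts (ii) and (iii) give a design lesson. For a permanent group with square-integrable weights, two interviews per comparison unit suffice if the survey covers every pair of dates. No fixed number of consecutive interviews suffices.

Historical transport, distributional difference-in-differences and changes-in-changes use only cross-sections, so part (i) applies to any counterfactual law selected by them. The next result shows that probability feasibility does not reveal the difficulty.

\begin{proposition}[Cross-sections in total variation]\label{prop:hull}
Let $\cY=[0,1]$ and take any membership process with share $p\in(0,1)$, including a permanent one. With repeated cross-sections, $R_{\TV}=1-p$. There is also a population in which, at every date $t\ge2$, every historically transported candidate is a probability law and lies at total-variation distance at least $1-p$ from $\mu_t$.
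\end{proposition}

\begin{proof}
The law of $Y_t$ dominates $p\mu_t$, so reporting it gives error at most $1-p$. Conversely, take sets $A_t$ of Lebesgue measure $p$. Let $Y_t$ be uniform on $A_t$ when $G_t=1$ and uniform on its complement otherwise. All comparison cross-sections are uniform, and $\mu_t$ is uniform on $A_t$. Given $\widehat\mu_t$, averaging over rotations modulo one yields an arc $A_t$ with $\widehat\mu_t(A_t)\le p$, whereas $\mu_t(A_t)=1$.

For the last claim, choose the $A_t$ to be independent under Lebesgue measure. The current comparison law plus a mixture of past gaps is then a mixture of $\mu_1,\ldots,\mu_{t-1}$. It is a probability law that gives $A_t$ mass $p$.
\end{proof}

The transport assumption is false in this example, and a placebo benchmark would detect that. The point is that a permanent group and feasible candidates do not make the assumption even approximately true. For $p\le1/2$ we have $V=1/2$, so $R_{\TV}/V\to2$ as $p\to0$.

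\section{Sampling}\label{sec:sampling}

The optimal rule may involve interactions among many dates. With a complete panel, its sampling cost nevertheless does not grow with $T$, because \eqref{eq:path} holds unit by unit.

\begin{proposition}[Finite samples]\label{prop:sampling}
Let $\cY=[0,1]$, let the panel be complete, and suppose $\E w_t^2\le K$ for all $t$. Apply the optimal rule of Theorem~\ref{thm:exact}(i) to $N_0$ independent comparison histories and, at each pre-policy date, a random sample of size $N_1$ from the treated group. Then
\[
\E\sum_t\pi_tW_1(\widehat\mu_t,\mu_t)\le V+\frac12\sqrt{\frac K{N_0}}+\frac1{\sqrt{N_1}} .
\]
\end{proposition}

\begin{proof}
Fix a cutoff. Let $\overline m_t$ be the mean of $Z_t$ in the treated sample that would be drawn at $t$ without the policy. In \eqref{eq:rule}, compute $g_t$ as a comparison-sample average and use $\sigma_t=\sgn(\overline m_t-g_t)$. Let $\widetilde m_t=N_0^{-1}\sum_iw_{it}Z_{it}$, which is unobserved. Averaging \eqref{eq:path} over the comparison units gives $\sum_t\pi_t\sigma_t(\widetilde m_t-g_t)\le N_0^{-1}\sum_ia_c(w_i)$. Therefore
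\[
\sum_t\pi_t|m_t-g_t|\le\frac1{N_0}\sum_ia_c(w_i)+\sum_t\pi_t\bigl\{|\widetilde m_t-m_t|+2|\overline m_t-m_t|\bigr\}.
\]
The right side has expectation at most $2V+(K/N_0)^{1/2}+2N_1^{-1/2}$. Halve, integrate over cutoffs and rearrange as before.
\end{proof}

This is a statement about sample size only. The dual program has one coefficient for each linked set of dates, and we do not claim that it can be solved efficiently for a long complete panel.

\section{Conclusion}\label{sec:conclusion}

When the treated group is a latent reweighting of the comparison population and errors are averaged over start dates, the worst-case value of history is determined by the dynamics of the weights and the linkage of the survey. For stationary selection and a complete comparison panel, history recovers the counterfactual distribution at almost all dates, for every outcome process, exactly when selection has zero entropy.

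This gives the advice to study stable groups a precise form and shows its limits. Stability is informative without an outcome model only if comparison records are linked over time. Small departures from it are costly, since turnover enters through its square root. A study based on repeated cross-sections, or on a group with appreciable random turnover, can be accurate, but the case for its accuracy must rest on a restriction on outcomes.

\clearpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\Large\bfseries Appendix\end{center}

\section{When History Suffices: Proof of Theorem~\ref{thm:universal}}\label{S-sec:universal}

\paragraph{Part (i).} For each $n$ and each rational vector $c\in\mathbb Q^{\cS_n}$, restart the rule from the proof of Theorem~\ref{thm:exact}, with $\pi_t=1/n$, on every consecutive block of $n$ dates. Shift invariance makes the required comparison laws available. By stationarity, the average error on each complete block is at most $\frac12\E a_c$ in $W_1$, or $\E a_c$ for the total-variation rule. Errors are at most one, so the same bounds hold for the upper limit of the average. By Lemma~\ref{lem:dual} and continuity in $c$, their infima over this countable family are $V_\infty$ and $2V_\infty$.

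It remains to compete with every member of the family. We use the standard bound for exponential weighting \citep[Theorem~2.2]{CesaBianchiLugosi2006}. For $N$ forecasters and losses in $[0,1]$ that are convex in the forecast, the exponentially weighted mixture with rate $\eta$ has cumulative loss after $m$ rounds at most that of the best forecaster plus $\eta^{-1}\log N+m\eta/8$.

Both distances are convex in $\widehat\mu_t$, past losses are observed, and a mixture of probability laws is a probability law. Enumerate the family, and divide time into epochs of lengths $2^r$, $r\ge1$. In epoch $r$ mix the first $r+1$ rules, with $\eta=\{8\log(r+1)/2^r\}^{1/2}$. The excess loss on any initial part of that epoch is at most $\{2^{r-1}\log(r+1)\}^{1/2}$. Each fixed rule is included in all but finitely many epochs, so the excess loss relative to it through date $T$ is $o(T)$.

\paragraph{Part (ii).} Take optimal signs for $V_n$. Extend the coupling to all dates, keeping $w\sim\Gamma$ and using independent coin flips after date $n$. Let $Q_n$ be the average of the laws of this process shifted by $0,\ldots,n-1$ dates. Every $Q_n$ has weight marginal $\Gamma$, so the sequence is tight. Let $Q$ be a weak limit point.

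For fixed $S\in\cS$ and $t$,
\[
|\E_{Q_n}\chi_S(\eps)|\le\frac{\max S}n,\qquad \bigl|\E_{Q_n}[w_t\eps_t]-2V_n\bigr|\le\frac{2t}n .
\]
The variables $w_t\eps_t$ are uniformly integrable. Under $Q$, therefore, the signs are $\cS$-fair and $\E[w_t\eps_t]=2V_\infty$ for every $t$. Apply the lower-bound construction of Theorem~\ref{thm:exact} to this infinite sequence, choosing $\sigma_1,\sigma_2,\ldots$ in order. The error is at least $V_\infty$ at every date.\qed

\section{Turnover: Proof of Theorem~\ref{thm:turnover}}\label{S-sec:turnover}

\paragraph{Upper bound in (i).} Let $\eps_t$ be independent fair signs, arbitrarily coupled with $G$, and fix $n\ge1$. Draw $J_1$ independently and uniformly from $\{0,\ldots,n-1\}$, and let $J_{t+1}$ be $J_t+\eps_t$ truncated to this set. Each $J_t$ is uniform and independent of $\eps_t$, and
\[
G_t\eps_t\le G_t(J_{t+1}-J_t)+\1\{J_t=n-1,\ \eps_t=1\}.
\]
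The first term telescopes to at most $n-1$ over each spell of membership. The expected number of spells through $T$ is at most $p+p\rho T$. The second term has mean $1/(2n)$. Thus $2pV_\infty\le1/(2n)+(n-1)p\rho$, which is the stated bound at $p=1/2$.

\paragraph{A family of membership processes.} Fix $n\ge2$ and $k\ge0$, and put $\theta=e^{k/n}$ and $u=1/(1+\theta)$. Let the pairs $(\eps_t,\xi_t)$ be independent across dates, with $\eps_t$ a fair sign. If $\eps_t=1$, set $\xi_t=1$ with probability $2u$. In all other cases set $\xi_t=-1$.

Let $J_{t+1}$ be $J_t+\xi_t$ truncated to $\{1,\ldots,n-1\}$, with $J_1$ drawn independently from the stationary law $s_j\propto\theta^{-j}$. Set $G_t=1$ if the untruncated walk that starts at $J_t$ and takes steps $\xi_t,\xi_{t+1},\ldots$ reaches $n$ before $0$. The process $(G_t,\eps_t)$ is stationary.

From $j$, the walk reaches $n$ first with probability $r_j=(\theta^j-1)/(\theta^n-1)$, read as $j/n$ when $k=0$. The membership share is $p_n(k)=\sum_js_jr_j$. Since $r_{j+1}-r_j=\theta^jr_1$,
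\[
\beta:=\sum_js_j(r_{j+1}-r_j)=(n-1)\theta s_1r_1 .
\]
Membership can change only when truncation occurs. An entry requires $J_t=1$, $\xi_t=-1$, and a subsequent walk from $1$ that reaches $n$ first. By stationarity, exits have the same probability as entries. Hence
\begin{equation}\label{S-eq:exit}
\Pp(G_t=1,G_{t+1}=0)=s_1(1-u)r_1=\frac\beta{(n-1)(1+\theta)} .
\end{equation}
Conditioning on $(J_t,\eps_t,\xi_t)$ gives
\begin{equation}\label{S-eq:cov}
\E[G_t\eps_t]=u\sum_js_j(r_{j+1}-r_{j-1})=u(1+\theta^{-1})\beta=\beta/\theta .
\end{equation}

\paragraph{Lower bound in (i).} At $k=0$ the share is $1/2$ and $\beta=1/n$. The turnover rate is $1/\{n(n-1)\}$, and the signs show that $V_\infty\ge1/n$. The resulting pairs of turnover and error for $n$ and for $n+1$ both lie on the line $\rho\mapsto\frac12\{1/n+(n-1)\rho\}$. A mixture of the two joint laws is stationary, has share $1/2$ and has independent fair signs. Such mixtures attain the line for $1/\{n(n+1)\}\le\rho\le1/\{n(n-1)\}$. These intervals cover $(0,1/2]$. For $\rho\ge1/2$, the construction with $n=2$ attains the upper bound $1/2$.

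\paragraph{Sharpness in (ii).} For $p=1/2$, part (i) gives $\overline V\sim\sqrt\rho$. Letting $\alpha\to\infty$ shows that $C(1/2)\le1$, and the inequality in (ii), proved in Section~\ref{sec:turnover}, then forces $C(1/2)=1$.

Let $p<1/2$. For $k>0$ put $\alpha=1/(e^k-1)$, so that $k=\log(1+1/\alpha)$ and $r_j+\alpha=\alpha\theta^j$. Then
\[
\beta=(\theta-1)\{p_n(k)+\alpha\},\qquad
p_n(k)+\alpha=\alpha(n-1)\theta s_1\longrightarrow\frac{\alpha k}{1-e^{-k}}\quad(n\to\infty).
\]
This limit is below $p$ at some sufficiently large $\bar k$. Since $p_n$ is continuous and $p_n(0)=1/2$, for all large $n$ there is $k_n\in(0,\bar k)$ with $p_n(k_n)=p$. Along this sequence $\theta_n\to1$, and
\[
C_n:=n\beta_n\ge k_n(p+\alpha_n)\ge C(p).
\]
By \eqref{S-eq:exit} and \eqref{S-eq:cov}, the turnover rate $\rho_n$ and the lower bound $v_n=\E[G_t\eps_t]/(2p)$ on $V_\infty$ satisfy
\[
\rho_n\sim\frac{C_n}{2pn^2},\qquad v_n\sim\frac{C_n}{2pn},\qquad\frac{v_n^2}{\rho_n}\sim\frac{C_n}{2p}.
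\]
The inequality in (ii) gives $v_n^2/\rho_n\le C(p)/(2p)$, so $C_n\to C(p)$. It follows that $\rho_n\to0$ and $\rho_{n+1}/\rho_n\to1$. For small $\rho$, take the first $n$ with $\rho_n\le\rho$. Then $\rho_n/\rho\to1$ as $\rho\to0$, and $\overline V(p,\rho)\ge v_n\sim\{C(p)\rho/(2p)\}^{1/2}$.\qed

\end{document}
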